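# Bootstrap selection of the design in density deconvolution: exact optimality in two stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is to be estimated from $N$ noisy readings, and the investigator decides how many of them to spend on each subject. We show that the best allocation can be learned from a pilot of size $o(N)$, by minimizing a closed-form bootstrap estimate of the mean integrated squared error over designs and kernels jointly. Suppose that the errors are i.i.d. with finite Fisher information, and that their law is either known or symmetric. For every square integrable density, the risk of the resulting two-stage procedure is at most $1+o(1)$ times an explicit oracle value, plus a remainder arbitrarily close to order $1/N$. Unless the density is band-limited, no sequential design and no estimator improves asymptotically on this value uniformly over the densities that are at least as smooth. One procedure is therefore asymptotically minimax, constant included, over Sobolev-type and analytic-type classes simultaneously. Over an interval of smoothness indices, every design fixed in advance loses a power of $\log N$.

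*Key words and phrases:* bootstrap, deconvolution, exact minimax risk, Fisher information, oracle inequality, replicated measurements, sequential design.

## 1 Introduction

In the deconvolution problem one estimates the density $f$ of a variable $X$ from readings of the form $X+Z$. The standard tool is the kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990). With normal errors and one reading per subject, no estimator does better than a logarithmic rate over classes of finite smoothness (Fan, 1991). A good bandwidth cannot remove this obstacle, but a different use of the readings can.

Delaigle and Gijbels (2001) select the bandwidth by a bootstrap estimate of the mean integrated squared error (MISE). They observe that this estimate has a closed form, which involves the data only through the modulus of an estimated characteristic function. The sample size and the error law enter the formula as separate inputs, so it can also be evaluated for a study that has not yet been run. One of their examples is a pilot study in which 61 of 336 subjects were measured twice. This raises a question that comes before bandwidth selection: can the bootstrap decide how many subjects to recruit, and how often to measure each one?

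We answer this question to first order, for i.i.d. errors with finite Fisher information $I$ and subjects that can be measured any number of times. We define an oracle value $R(f;NI)$ and prove three results.

1. **Two stages suffice.** A pilot, followed by a bootstrap choice of design and kernel, attains $R(f;NI)$ up to a factor $1+o(1)$ and a remainder close to order $1/N$. This holds for every square integrable $f$. The error law may be unknown if it is symmetric.
2. **More stages do not help.** If $f$ is not band-limited, $R(f;NI)$ is the exact asymptotic minimax risk over the densities at least as smooth as $f$. The competitors may be fully sequential and may know the error law.
3. **One stage does not suffice.** A design fixed in advance loses a power of $\log N$ when the smoothness is only known to lie in an interval.

In particular the error law matters only through $I$. The distinction between ordinary smooth and supersmooth errors disappears, and the characteristic function of the error may have zeros.

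The closest earlier work is Delaigle and Meister (2008). They construct a rate-optimal estimator for a given pattern of replicates, and characterize the patterns that give algebraic rates under normal errors. For given designs, Neumann (1997) and Delaigle, Hall and Meister (2008) treat unknown error laws, and Jochmans and Weidner (2024) treat shrinking noise. Allocation of a budget is studied by Wang et al. (2022) for quantiles and related functionals, and in the preprint arXiv:2612.50815 for Wasserstein loss. These last two works determine orders of magnitude. Here the design is learned from the data, the benchmark is specific to each density, and the constant is exact.

Several of our tools are classical. Blockwise shrinkage is due to Efromovich (1985); see Rigollet (2006) for comparisons with monotone kernels in the error-free case. The pilot is cheap because quadratic functionals are easier to estimate than densities (Bickel and Ritov, 1988). The lower bound follows the plan of Pinsker (1980), with the van Trees inequality as in Gill and Levit (1995). Its new ingredient is an information bound for sequential designs, Lemma A.4, proved by a differential equation in the spirit of Stein's method and Tikhomirov (1980).

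Section 2 introduces the model and the oracle, and Section 3 describes the bootstrap procedure. The theorems are stated in Section 4. Section 5 gives examples and describes the optimal design. The Appendix contains the proofs.

## 2 Deconvolving kernel estimator under a budget

Let $X_1,X_2,\dots$ be i.i.d. with density $f\in L^2(\mathbb R)$. At step $\nu=1,\dots,N$ the investigator chooses a subject $i_\nu$, using the earlier readings and an independent random seed, and observes
$$Y_\nu=X_{i_\nu}+Z_\nu .$$
The errors $Z_\nu$ are i.i.d. and independent of the $X_i$ and of the seed. A *procedure* is such a design together with an estimator $\hat f$. For a class $\mathcal F$ of densities put
$$\mathcal R_N(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|^2 ,$$
where $\|\cdot\|$ is the $L^2$ norm. The infimum runs over all procedures, which may depend on $\mathcal F$ and on the error law. We write $\varphi_f(t)=\int e^{itx}f(x)\,dx$ and
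$$\Psi_f(T)=\frac1{2\pi}\int_{|t|>T}|\varphi_f(t)|^2\,dt .$$
The density $f$ is *band-limited* if $\Psi_f(T)=0$ for some $T$.

Suppose that the subjects form groups of sizes $n_l$, and that the readings of each subject are reduced to one summary. Let $\phi_l$ be the characteristic function of the error of a summary in group $l$, and $P_l$ the empirical characteristic function of these summaries. The estimator of Delaigle and Meister (2008) has Fourier transform
$$\lambda(t)\,\frac{\sum_l n_l\overline{\phi_l(t)}P_l(t)}{J(t)},\qquad J(t)=\sum_l n_l|\phi_l(t)|^2 ,$$
where $\lambda(t)=\varphi_K(ht)$ for a kernel $K$ and a bandwidth $h$. Apart from a negative term, which is usually of smaller order, its MISE is
$$\mathcal M_f(\lambda,J)=\frac1{2\pi}\int\Big\{(1-\lambda)^2|\varphi_f|^2+\frac{\lambda^2}{J}\Big\}\,dt. \tag{2.1}$$
An efficient summary of $r$ readings has a nearly normal error with precision $rI$. This motivates the following benchmark.

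**Definition 1.** An *ideal design of budget $b$* is a finite nonempty list of pairs $(n_l,p_l)$ of positive real numbers with $\sum n_lp_l\le b$. We call $p_l$ the precision of group $l$, and identify the design with the function $J(t)=\sum n_l\exp(-t^2/p_l)$. A *taper* is an even function $\lambda$ with values in $[0,1]$ that is nonincreasing in $|t|$. The *oracle risk* is
$$R(f;b)=\inf_{\lambda,J}\mathcal M_f(\lambda,J),$$
the infimum being over all tapers and all ideal designs of budget $b$.

The oracle thus chooses the design, the kernel and the bandwidth with knowledge of $f$. Its order of magnitude is simple.

**Proposition 1.** *For every density $f\in L^2$ and every $b>0$,*
$$R(f;b)\le\inf_{T>0}\{\Psi_f(T)+T^3/b\}\le127\,R(f;b).$$

**Definition 2.** A density $g$ is *at least as smooth as* $f$, written $g\preceq f$, if $\Psi_g(T)\le\Psi_f(T)$ for all $T\ge1$. A class $\mathcal F$ is *hereditary* if $g\preceq f\in\mathcal F$ implies $g\in\mathcal F$.

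Examples of hereditary classes are
$$\mathcal F_s=\{f:\Psi_f(T)\le T^{-2s}\text{ for }T\ge1\},\qquad \mathcal F(w,Q)=\Big\{f:\int_{|t|>1}w(|t|)|\varphi_f(t)|^2dt\le Q\Big\},$$
where $s,Q>0$ and $w$ is nonnegative and nondecreasing.

## 3 Bootstrap selection of the design

We use two sequences of translation equivariant statistics $S_r$ and $S'_r$ of $r$ readings, discussed in Section 4.2. Fix a sequence $a=a_N\to\infty$ with $a\le\log N$, and put
$$\eta=\frac1{\log a},\quad t_j=a(1+\eta)^j,\quad r_j=\lceil t_j^2/\eta\rceil,\quad m_j=\lceil Nt_j^{-9/4}\rceil,\quad \kappa_j=\frac{\eta^3t_j^3}{N}$$
for $0\le j\le k$, where $k$ is the first index with $t_k\ge N^{2/5}$. Define the bands $B_0=[-t_0,t_0]$ and $B_j=\{t:t_{j-1}<|t|\le t_j\}$.

A *summary of level $j$* is the value of $S_{r_j}$ on $r_j$ new readings of one subject. One subject, with true value $X_0$, is set aside as a reference. Its summaries reveal the error law up to a shift.

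### 3.1 The pilot

For each $j$ we do two things.

(a) Take $\lceil N^{1/10}\rceil$ summaries of level $j$ from the reference subject. Let $\hat\phi_j(t)$ be their empirical characteristic function, replaced by zero where its modulus is below $\eta$.

(b) Take 25 groups of $m_j$ new subjects, with one summary $W_i$ of level $j$ for each subject. In each group compute
$$\frac1{2\pi m_j(m_j-1)}\sum_{i\ne i'}\int_{B_j}e^{\mathrm it(W_i-W_{i'})}dt. \tag{3.1}$$
Let $\hat e_j$ be the median of the 25 values, and put $\tilde e_j=\hat e_j1\{\hat e_j>\kappa_j\}$.

### 3.2 Bootstrap estimator of the mean integrated squared error

Call an integer vector $n=(n_0,\dots,n_k)$ *admissible* if $n_j\ge m_j$ for all $j$ and $\sum n_jr_j\le(1-3\eta)N$. Put
$$\hat J_n(t)=\max\Big\{1,\sum_l n_l|\hat\phi_l(t)|^2\Big\},\qquad v_j(n)=\frac1{2\pi}\int_{B_j}\frac{dt}{\hat J_n(t)} .$$
In the bootstrap world, the target is a pseudo density with squared norm $\tilde e_j$ in band $B_j$, and the $\hat\phi_l$ play the role of the $\phi_l$. If $\lambda$ equals $\lambda_j\in[0,1]$ on $B_j$, formula (2.1) becomes
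$$\mathrm{MISE}^*(n,\lambda)=\sum_{j=0}^k\{(1-\lambda_j)^2\tilde e_j+\lambda_j^2v_j(n)\}.$$
Let $(\hat n,\hat\lambda)$ minimize this over admissible $n$ and all $\lambda$, with ties broken by a fixed rule. Then $\hat\lambda_j=\tilde e_j/\{\tilde e_j+v_j(\hat n)\}$. No resampling is required.

### 3.3 The main study

For each $l$, recruit $\hat n_l$ new subjects and take one summary of level $l$ from each. Also take $\lceil\eta\hat n_l\rceil$ new summaries of level $l$ from the reference subject. Let $P_l$ and $P_l^0$ be the two empirical characteristic functions, and put
$$U=\sum_l\hat n_l\overline{\hat\phi_l}P_l,\qquad \hat D=\sum_l\hat n_l\overline{\hat\phi_l}P^0_l .$$
Let $\tilde D(t)$ be the projection of $\hat D(t)$ on the closed disc with centre $\hat J_{\hat n}(t)$ and radius $\eta\hat J_{\hat n}(t)$. For $t\in B_j$, let $\xi(t)$ be the projection of $\hat\lambda_jU(t)/\tilde D(t)$ on the closed unit disc. Finally, let $\hat X_0$ be the value of $S'$ on $\lceil\eta N\rceil$ further readings of the reference subject. The estimator is
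$$\hat f(x)=\frac1{2\pi}\int_{-t_k}^{t_k}e^{-it(x-\hat X_0)}\xi(t)\,dt. \tag{3.2}$$

Summing geometric series gives $\sum m_jr_j=O(N\eta^{-2}a^{-1/4})$ and $\sum r_j=O(N^{4/5}\eta^{-2})$. Hence the pilot uses $o(\eta N)$ readings, and the total is at most $(1-\eta)N+o(\eta N)$. This is below $N$ for large $N$, which is the only case we consider.

**Remark 1.** At most $N/r_0=o(\eta N)$ subjects are recruited. A fixed extra charge for each new subject therefore changes none of the results.

## 4 Optimality of the bootstrap method

**Condition A:** The error has an absolutely continuous density $f_Z$, and $I=\int (f_Z')^2/f_Z<\infty$.

**Condition B:**

(B1) $\sqrt r\,S_r(Z_1,\dots,Z_r)$ converges in law to $N(0,\sigma^2)$ for some $\sigma>0$;

(B2) $\mathrm E\min\{S'_r(Z_1,\dots,Z_r)^2,1\}=O(1/r)$.

We call the summaries *efficient* if both conditions hold with $\sigma^2=1/I$. The procedure does not use the value of $\sigma$.

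### 4.1 Optimality results

The first theorem makes no smoothness assumption on $f$.

**Theorem 1.** *Under Condition B, for every $M<\infty$, the estimator (3.2) satisfies*
$$\mathrm E\|\hat f-f\|^2\le\{1+o(1)\}\Big\{R(f;N/\sigma^2)+\frac{a_N^4}{N}\Big\}$$
*as $N\to\infty$, uniformly over all densities with $\|f\|\le M$.*

The oracle was defined through linear estimators, fixed designs and normal errors. The second theorem shows that these restrictions cost nothing in the minimax sense.

**Theorem 2.** *Under Condition A, for every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$ and $f_Z$, such that*
$$\mathcal R_N(\{g:g\preceq f\})\ge(1-\varepsilon)R(f;NI)$$
*for all $N$ and all densities $f\in L^2$ with $1/(cN)\le R(f;NI)\le c$.*

If $f$ is not band-limited, the last condition holds for all large $N$. Combining the two theorems gives the main result.

**Theorem 3.** *Assume Condition A. Let $\mathcal F$ be a hereditary class that contains a density which is not band-limited, and suppose that $\sup_{f\in\mathcal F}\Psi_f(T)\to0$ as $T\to\infty$. Then*
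$$\mathcal R_N(\mathcal F)=\{1+o(1)\}\sup_{f\in\mathcal F}R(f;NI).$$
*If the summaries are efficient and $a_N^4=o\{N\mathcal R_N(\mathcal F)\}$, the maximal risk of (3.2) over $\mathcal F$ is $\{1+o(1)\}\mathcal R_N(\mathcal F)$. With $a_N=\log\log N$, the condition on $a_N$ holds for every such class that contains a normal density.*

A single procedure is thus exactly minimax over every $\mathcal F_s$, and over every $\mathcal F(w,Q)$ with $w(t)=t^{2s}$ or $w(t)=\exp(ct^\beta)$, where $s,c>0$ and $0<\beta\le2$. On $\mathcal F_s$ its risk is $O(N^{-2s/(2s+3)})$, uniformly for $s$ in compact subsets of $(0,\infty)$. Without a pilot even these rates are out of reach.

**Theorem 4.** *Assume Condition A and let $0<s_1<s_2$. There is $c>0$ such that the following holds for all large $N$. For every design that fixes the numbers of readings per subject in advance, there is $s\in[s_1,s_2]$ for which every estimator satisfies*
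$$\sup_{f\in\mathcal F_s}\mathrm E\|\hat f-f\|^2\ge c\Big(\frac{\log N}{N}\Big)^{2s/(2s+3)}.$$

**Remark 2.** Theorem 2 concerns the class $\{g\preceq f\}$. It does not exclude a smaller risk at a particular $f$, for instance one whose roughness is confined to a single point.

### 4.2 Verifying Condition B

*Errors with mean zero and finite positive variance.* The sample mean serves as both $S_r$ and $S'_r$, with $\sigma^2=\operatorname{Var}Z$. It is efficient for normal errors.

*Unknown symmetric errors satisfying Condition A.* Stone (1975) constructed translation equivariant estimators, not depending on the error law, that satisfy (B1) with $\sigma^2=1/I$ for every such law. For $S'_r$ take the root $x$ of
$$r^{-1}\sum_\nu\arctan(Y_\nu-x)=\mathrm E\arctan Z,$$
whose right side is zero by symmetry. The derivative of $x\mapsto\mathrm E\arctan(Z-x)$ is bounded away from zero on $[-1,1]$. Hoeffding's inequality therefore gives $P\{|S'_r(Z_1,\dots,Z_r)|>x\}\le2\exp(-crx^2)$ for $0<x\le1$, and (B2) follows.

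*Known errors satisfying Condition A.* The same equation defines $S'_r$. Let $\psi=-f_Z'/f_Z$. For small $\gamma>0$ choose $\psi_\gamma$, a smooth compactly supported function plus a constant, with
$$\mathrm E\psi_\gamma(Z)=0,\qquad \mathrm E(\psi-\psi_\gamma)^2(Z)\le\gamma^2. \tag{4.1}$$
Integration by parts gives $I_\gamma:=\mathrm E\psi_\gamma'(Z)=\mathrm E(\psi\psi_\gamma)(Z)\to I$ as $\gamma\to0$. By Taylor's formula, $S'_r+(rI_\gamma)^{-1}\sum_\nu\psi_\gamma(Y_\nu-S'_r)$ satisfies (B1) with variance $\mathrm E\psi_\gamma^2(Z)/I_\gamma^2$. Letting $\gamma=\gamma_r\to0$ slowly enough gives efficient summaries.

## 5 Examples and the form of the optimal design

Proposition 1 gives the following orders for the four test densities of Delaigle and Gijbels (2001). They hold for every error law satisfying Condition A, including the normal, Laplace and Cauchy laws.

| Density | Spectral tail | Order of $R(f;NI)$ |
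|---|---|---|
| Normal, or their normal mixture | $\log\Psi_f(T)\sim-T^2$ | $(\log N)^{3/2}/N$ |
| $\chi^2(8)$ | $\Psi_f(T)\asymp T^{-7}$ | $N^{-7/10}$ |
| Mixture of Gamma(5) and Gamma(13) | $\Psi_f(T)\asymp T^{-9}$ | $N^{-3/4}$ |

Next fix a bandwidth $h$ and a kernel whose transform $\varphi_K$ is a continuous taper supported on $[-1,1]$ with $\varphi_K(0)=1$. An example is $(1-t^2)_+^3$. If a share $\mu(du)$ of the budget $b$ is spent at precision $1/(uh^2)$, the variance term of (2.1) equals $V(\mu)/(\pi bh^3)$, where
$$V(\mu)=\int_0^1\frac{\varphi_K(x)^2}{J_\mu(x)}dx,\qquad J_\mu(x)=\int ue^{-ux^2}\mu(du).$$

**Proposition 2.** *The functional $V$ has a unique minimizer among probability measures on $(0,\infty)$. Its support is an infinite sequence $u_1<u_2<\cdots$ tending to infinity.*

Equal replication is therefore not optimal for any such kernel. The best design has infinitely many distinct levels, with ever fewer readings per subject.

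The tuning constants of Section 3 were chosen to keep the proofs short. We make no claim about their performance for moderate $N$.

## A Appendix

Throughout, $0<\delta\le1/100$ and
$$H(e,v)=\frac{ev}{e+v}=\min_{0\le\lambda\le1}\{(1-\lambda)^2e+\lambda^2v\}.$$
To *dilate* an ideal design by $q$ is to multiply its precisions by $q^2$. This replaces $J(t)$ by $J(t/q)$ and multiplies the budget by $q^2$.

### A.1 Preliminary lemmas

**Lemma A.1.** *Let $J$ be an ideal design of budget $b$ and $\lambda$ a taper.*

*(i) We have $J(t)\le b/t^2$. A single group that spends $b$ at precision $T^2$ has $J\ge b/(3T^2)$ on $[-T,T]$, and so $(2\pi)^{-1}\int_{-T}^TJ^{-1}\le T^3/b$.*

*(ii) If $\mathcal M_f(\lambda,J)\le\rho$ and $T^3=b\rho$, then $\lambda(t)\le\delta$ for $|t|\ge T/(2\delta)$, and $\Psi_f(5T)\le2\rho$.*

*(iii) For $c\ge1$ we have $R(f;b)\le cR(f;cb)$.*

*Proof.* Part (i) follows from $e^{-x}\le1/x$ and $e^{-1}\ge1/3$. By (i) and monotonicity, $\rho\ge\lambda(t)^2t^3/(3\pi b)$ for $t>0$, that is, $\lambda(t)^2\le3\pi(T/t)^3$. This gives the first claim of (ii). It also gives $(1-\lambda)^2\ge1/2$ beyond $5T$, hence the second. For (iii), divide the $n_l$ by $c$. □

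Proposition 1 follows from (i) with $\lambda=1_{[-T,T]}$, and from (ii) on letting $\rho\downarrow R(f;b)$.

The next lemma provides a least favourable spectrum. We use the theorem of Sion (1958): supremum and infimum may be interchanged for a continuous concave–convex function on a product of two convex sets, one of which is compact.

**Lemma A.2.** *Let $R=R(f;b)$, $T^3=bR$ and $z_j=\delta(1+\delta)^jT$ for $0\le j\le\ell$, where $\ell$ is the first index with $z_\ell\ge T/\delta$. Put $A_j=(z_{j-1},z_j]$. There are $\epsilon_1,\dots,\epsilon_\ell\in[0,R/\delta]$ such that*
$$\sum_{i\ge j}\epsilon_i\le\Psi_f(z_j),\qquad 1\le j\le\ell, \tag{A.1}$$
*and such that every ideal design of budget $b$ satisfies*
$$\sum_jH(\epsilon_j,v_j)\ge(1-10\delta)R,\qquad\text{where } v_j=\frac{|A_j|}{\pi J(z_{j-1})}.$$

*Proof.* Let $\mathcal E$ be the compact convex set of nonnegative vectors satisfying (A.1). The sum is concave in $\epsilon$. It is convex in the vector $(J(z_{j-1}))_j$, which ranges over a convex set. Hence $\max_{\mathcal E}\inf_J=\inf_J\max_{\mathcal E}$.

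Fix $J$ and let $V$ be the maximum over $\mathcal E$. We show that $V\ge(1-9\delta)R$, and may assume $V\le R$. By Sion's theorem again, there is $\lambda\in[0,1]^\ell$ with
$$V=\max_{\epsilon\in\mathcal E}\sum_j\{(1-\lambda_j)^2\epsilon_j+\lambda_j^2v_j\}.$$
Let $\lambda'_j=\min_{i\le j}\lambda_i$. Put $d_j=\Psi_f(z_j)-\Psi_f(z_{j+1})$ for $j<\ell$ and $d_\ell=\Psi_f(z_\ell)$. Moving each $d_j$ to an index $i\le j$ with $\lambda_i=\lambda'_j$ produces a member of $\mathcal E$. Therefore
$$V\ge\sum_j\{(1-\lambda_j')^2d_j+\lambda_j'^2v_j\}.$$
Lemma A.1(i) gives $\sum v_j\ge R/(10\delta^3)$, so $\lambda'_\ell\le\delta$.

Consider the taper equal to $1$ on $[0,z_1]$, to $\lambda'_j$ on $(z_j,z_{j+1}]$ for $1\le j<\ell$, and to $0$ beyond $z_\ell$. Dilate the design by $(1+\delta)^2$, and add a group that spends $\delta b$ at precision $(2\delta T)^2$. The budget is now at most $(1+6\delta)b$, and (2.1) is at most $(1-\delta)^{-2}V+8\delta^2R$. Lemma A.1(iii) yields $V\ge(1-9\delta)R$.

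Finally take a maximin vector $\epsilon$ and replace each $\epsilon_j$ by $\min(\epsilon_j,R/\delta)$. If a modified term exceeds $R$, the claim holds. Otherwise each modified term satisfies
$$H(R/\delta,v_j)=v_j\{1-\delta H(R/\delta,v_j)/R\}\ge(1-\delta)v_j,$$
while the original term was at most $v_j$. □

We now set up the lower bounds, under Condition A. Let $f_0$ be the convolution of $(1-\cos x)/(\pi x^2)$ with the uniform density on $[-\sqrt L,L+\sqrt L]$. Its Fourier transform vanishes outside $[-1,1]$. We take $L$ so large that $f_0\ge(1-\delta)/L$ on $[-1,L+1]$ and $f_0(x)\ge c_L/(1+x^2)$ everywhere, with $c_L>0$.

Let $\chi=\omega^2$, where $\omega$ is smooth, $0\le\omega\le1$, $|\omega'|\le3$, $\omega=1$ on $[-\frac12,L+\frac12]$ and $\omega=0$ outside $[-1,L+1]$. Then $\int\chi'^2\le36$.

Let the true density $g$ satisfy $|g-f_0|\le\delta f_0$, and number the subjects in order of first appearance. Let $\tau_i$ be the number of readings of subject $i$, and put
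$$\Lambda_i(x)=\prod_{\nu:i_\nu=i}f_Z(Y_\nu-x),\qquad M_i(t)=\frac{\int e^{\mathrm itx}\chi(x)\Lambda_i(x)\,dx}{\int g\Lambda_i}.$$
Sums over $i$ run over the subjects with $\tau_i\ge1$.

Given the seed, the joint density of $X_1,\dots,X_N$ and the readings is $\prod_{i\le N} g(x_i)\Lambda_i(x_i)$, whatever the design. So the likelihood is $\prod_i\int g\Lambda_i$. Given the data, the $X_i$ are independent with densities proportional to $g\Lambda_i$.

**Lemma A.3.** *Fix $\delta$, $L$ and $0<x_0<\dots<x_\ell$, and let $C'$ denote constants depending only on these. Let $A_j=(Tx_{j-1},Tx_j]$ and $0\le\epsilon_j\le\bar\epsilon$. Let $\mathcal G$ be the set of densities whose Fourier transform vanishes outside $[-1,1]\cup\bigcup_j(\pm A_j)$ and satisfies $\pi^{-1}\int_{A_j}|\varphi_g|^2\le\epsilon_j$ for all $j$.*

*If $T\ge C'$ and $\bar\epsilon\le1/C'$, there is a prior on densities with $|g-f_0|\le\delta f_0$ such that every procedure satisfies*
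$$\sup_{g\in\mathcal G}\mathrm E\|\hat f-g\|^2\ge(1-3\delta)\sum_jH\Big(\epsilon_j,\frac{|A_j|}{\pi J_j}\Big)-\frac{C'\bar\epsilon}{T}.$$
*Here, with the expectation taken over the prior as well,*
$$J_j=\frac1{L^2|A_j|}\int_{A_j}\mathrm E\sum_i|M_i(t)|^2dt+\frac{C'N}{T^4}.$$

*Proof. The prior.* Let $w$ be a Schwartz function with orthonormal integer translates and with Fourier transform supported in $[-\pi(1+\delta),\pi(1+\delta)]$, that is, a Meyer scaling function. Let $c_j$ be the centre of $A_j$, put $b_j=|A_j|/\{2\pi(1+\delta)\}$, and define
$$w_{jm}(x)=b_j^{1/2}w(b_jx-m)e^{\mathrm ic_jx},\qquad m\in\mathbb Z\cap[0,b_jL].$$
The functions $\sqrt2\operatorname{Re}w_{jm}$ and $\sqrt2\operatorname{Im}w_{jm}$ are orthonormal, have integral zero, and have spectrum in $\pm A_j$. Denote a generic one by $u$. Their number $d_j$ in band $j$ is of order $T$ and is at least $L|A_j|/\{\pi(1+\delta)\}$. The rapid decay of $w$ gives
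$$\sum_m|w_{jm}|\le C'T^{1/2}f_0,\qquad (1-\chi)|w_{jm}|\le C'T^{-2}f_0. \tag{A.2}$$

Discard the bands with $\epsilon_j=0$. Let $g=f_0+\sum_u\theta_uu$, where $\theta_u=\{(1-\delta)\epsilon_j/d_j\}^{1/2}\zeta_u$ in band $j$. The $\zeta_u$ are i.i.d. with a smooth compactly supported density, second moment 1 and Fisher information at most $1+\delta$. By (A.2), $|g-f_0|\le C'\bar\epsilon^{1/2}f_0\le\delta f_0$, so $g$ is a density. By Chebyshev's inequality, $P(g\notin\mathcal G)\le C'/T$.

Let $\hat\theta_u$ be the projection of $\int(\hat f-f_0)u$ on the smallest interval that supports $\theta_u$. Then $\sum(\hat\theta_u-\theta_u)^2$ is bounded both by $\|\hat f-g\|^2$ and by $C'\bar\epsilon$. Hence the maximal risk over $\mathcal G$ is at least $\mathrm E\sum(\hat\theta_u-\theta_u)^2-C'\bar\epsilon/T$.

*The information.* The score for $\theta_u$ is $\sum_iQ_i(u)$, where
$$Q_i(u)=\frac{\int u\Lambda_i}{\int g\Lambda_i}=\mathrm E\{(u/g)(X_i)\mid\text{data}\}$$
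for fixed $\theta$. This vanishes for unread subjects. Conditional independence gives $\mathrm EQ_i(u)Q_{i'}(u)=(\int u)^2=0$ for $i\ne i'$. So the Fisher informations of the coordinates in band $j$, summed and averaged over the prior, equal
$$\mathcal I_j=2\,\mathrm E\sum_i\sum_m|Q_i(w_{jm})|^2.$$
Bessel's inequality gives $\sum_m|Q_i(\chi w_{jm})|^2\le(2\pi)^{-1}\int_{A_j}|M_i|^2$. By (A.2), $|Q_i((1-\chi)w_{jm})|\le C'T^{-2}$. Hence $\mathcal I_j\le(1+\delta)L^2|A_j|J_j/\pi$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk of a coordinate from below by the reciprocal of the sum of its mean Fisher information and the information of its prior. It applies because the likelihood ratio to $\theta=0$ is a polynomial in $\theta$, bounded above and away from zero. Summing over band $j$ and using Jensen's inequality, we get
$$\sum_{u\text{ in band }j}\mathrm E(\hat\theta_u-\theta_u)^2\ge\Big\{\frac{\mathcal I_j}{d_j^2}+\frac{1+\delta}{(1-\delta)\epsilon_j}\Big\}^{-1}\ge(1+\delta)^{-3}H\Big(\epsilon_j,\frac{|A_j|}{\pi J_j}\Big).\qquad\square$$

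The last lemma says that, at high frequencies, no sequential design extracts appreciably more information than an ideal design with normal errors.

**Lemma A.4.** *Let $\psi_\gamma$ be as in (4.1), with $I_\gamma>0$, and put $C_\gamma^2=\operatorname{Var}\psi_\gamma'(Z)$ and $\bar L=L/(1-\delta)^2$. For every design, every density with $|g-f_0|\le\delta f_0$, and every $t>0$,*
$$\Big\{\mathrm E\sum_i|M_i(t)|^2\Big\}^{1/2}\le\bar L\Big[\Big\{\mathrm E\sum_ie^{-t^2/(I_\gamma\tau_i)}\Big\}^{1/2}+\beta(t)\frac{\sqrt N}{t}\Big],$$
*where $\beta(t)=2\gamma+12L^{-1/2}+4C_\gamma/t$.*

*Proof.* Fix the data and a subject $i$. Write $\Lambda=\Lambda_i$, $p=I_\gamma\tau_i$ and $\alpha=t^2/p$. With sums over the readings of this subject, define
$$W(x)=\frac1p\sum\psi_\gamma(Y_\nu-x),\quad G_1(x)=\sum(\psi-\psi_\gamma)(Y_\nu-x),\quad G_2(x)=\sum\{\psi_\gamma'(Y_\nu-x)-I_\gamma\}.$$
Then $\Lambda'=(pW+G_1)\Lambda$ almost everywhere, and $W'=-1-G_2/p$. For $0\le y\le1$ put
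$$E_y(x)=\exp[\mathrm it\{x+yW(x)\}],\qquad F(y)=\int E_y\chi\Lambda .$$
In $F'(y)=\mathrm it\int E_y\chi W\Lambda$, substitute $W\Lambda=(\Lambda'-G_1\Lambda)/p$ and integrate by parts. This gives
$$F'(y)=\alpha(1-y)F(y)-\frac{\alpha y}{p}\int E_y\chi G_2\Lambda-\frac{\mathrm it}{p}\int E_y(\chi'+\chi G_1)\Lambda .$$
Multiply by the integrating factor $\exp\{-\alpha(y-y^2/2)\}$, which is at most $e^{-\alpha y/2}$, and integrate over $[0,1]$. We have $\int_0^\infty e^{-\alpha y/2}dy=2/\alpha$ and $\int_0^\infty\alpha ye^{-\alpha y/2}dy=4/\alpha$. Therefore
$$|F(0)|\le e^{-\alpha/2}\int\chi\Lambda+\frac4{t^2}\int\chi|G_2|\Lambda+\frac2t\int(|\chi'|+\chi|G_1|)\Lambda .$$
Divide by $\int g\Lambda$, and use $g\ge1/\bar L$ on the support of $\chi$:
$$|M_i(t)|\le\bar Le^{-\alpha/2}+\mathrm E\Big\{\Big(\frac{4\bar L}{t^2}|G_2|+\frac{2\bar L}t|G_1|+\frac2t\frac{|\chi'|}g\Big)(X_i)\,\Big|\,\text{data}\Big\}.$$

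Now $G_1(X_i)=\sum_{\nu\le N}1\{i_\nu=i\}(\psi-\psi_\gamma)(Z_\nu)$ is a sum of martingale differences. Its second moment is thus at most $\gamma^2\mathrm E\tau_i$. In the same way $\mathrm EG_2(X_i)^2=C_\gamma^2\mathrm E\tau_i$. Also $\mathrm E(\chi'/g)^2(X_i)\le36\bar L$. Since $\sum\tau_i=N$ and there are at most $N$ subjects, the inequalities of Jensen and Minkowski finish the proof. □

### A.2 Proof of Theorem 1

All constants $C$ and all terms $o(\cdot)$ are uniform over $\|f\|\le M$. Every power of $1/\eta$ is negligible against every positive power of $a$. Put
$$b=N/\sigma^2,\quad \rho=R(f;b)+a^4/N,\quad T=(b\rho)^{1/3},\quad e_j=\frac1{2\pi}\int_{B_j}|\varphi_f|^2 .$$
Since $R(f;b)\le M^2$, we have $a^{4/3}/C\le T\le CN^{1/3}$. Fix a taper $\lambda$ and an ideal design $J$ of budget $b$ with $\mathcal M_f(\lambda,J)\le\rho$.

We condition on $X_0$; no bound will depend on its value. Let $\phi_j$ be the characteristic function of a level $j$ summary of the reference subject, and put $\varphi(t)=e^{-itX_0}\varphi_f(t)$. A level $j$ summary of a new subject has characteristic function $\varphi\phi_j$. Since $t_j^2/r_j\le\eta$, Condition (B1) gives
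$$\min_j\inf_{t\in B_j}|\phi_j(t)|\to1. \tag{A.3}$$

Call $t\in[-t_k,t_k]$ *good* if each empirical characteristic function in part (a) of the pilot is within $\eta^2$ of its mean at $t$. By Hoeffding's inequality and Fubini's theorem, the other points have expected Lebesgue measure at most $8t_k(k+1)\exp(-N^{1/10}\eta^4/4)=o(1/N)$.

*Step 1: the main study.* Condition on the pilot, take a good $t\in B_j$, and write $\hat J=\hat J_{\hat n}(t)$. By (A.3) and admissibility, $\hat J=\sum\hat n_l|\hat\phi_l|^2\ge m_j/2$ for large $N$.

Put $D=\sum\hat n_l\overline{\hat\phi_l}\phi_l$. Every nonzero $\hat\phi_l$ has modulus at least $\eta$, so $|D-\hat J|\le\eta\hat J$. Consequently $|\tilde D-D|\le|\hat D-D|$. The variables $U$ and $\hat D$ are independent, with means $\varphi D$ and $D$, and variances at most $\hat J$ and $\hat J/\eta$. Write
$$\hat\lambda_j\frac U{\tilde D}-\varphi=\hat\lambda_j\frac{U-\varphi D}{\tilde D}+\varphi\Big\{\hat\lambda_j\frac{D-\tilde D}{\tilde D}-(1-\hat\lambda_j)\Big\}.$$
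The first term is centred given $\hat D$, and $|\tilde D|\ge(1-\eta)\hat J$. Using
$$(x+y)^2\le(1+\eta)x^2+(1+\eta^{-1})y^2, \tag{A.4}$$
we obtain
$$\mathrm E(|\xi-\varphi|^2\mid\text{pilot})\le(1+3\eta)\{(1-\hat\lambda_j)^2|\varphi|^2+\hat\lambda_j^2/\hat J\}+C\eta^{-2}|\varphi|^2/m_j .$$
At points that are not good we use $|\xi-\varphi|\le2$.

The error in $\hat X_0$ is controlled by (B2), which gives $\mathrm E|e^{it(\hat X_0-X_0)}-1|^2\le Ct_j^2/(\eta N)$ on $B_j$. Define
$$\mathcal L(n,\lambda')=\sum_j\{(1-\lambda'_j)^2e_j+\lambda_j'^2v_j(n)\},\qquad\Theta=N^{-1}\sum_je_jt_j^{9/4}.$$
Parseval's identity and (A.4) yield
$$\mathrm E\|\hat f-f\|^2\le\{1+o(1)\}\mathrm E\mathcal L(\hat n,\hat\lambda)+\Psi_f(t_k)+C\eta^{-2}\Theta+o(1/N). \tag{A.5}$$
The bands with $t_j\le10T$ contribute at most $CT^{9/4}/N\le C\rho/a$ to $\Theta$. The others contribute at most $CN^{-1/10}\Psi_f(5T)\le CN^{-1/10}\rho$, by Lemma A.1(ii). Hence $\eta^{-2}\Theta=o(\rho)$.

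*Step 2: accuracy of the pilot.* The statistic (3.1) is a $U$-statistic with kernel $G(W_1-W_2)$, where $G(x)=(2\pi)^{-1}\int_{B_j}e^{itx}dt$ and $\|G\|^2\le t_j$. By (A.3) its mean is $e'_j=\{1+o(1)\}e_j$, uniformly in $j$.

The density $f_W$ of the summaries satisfies $\|f_W\|\le M$, so $\mathrm EG(W_1-W_2)^2\le M^2t_j$. The function $G*f_W$ has squared norm $e'_j$ and supremum at most $(t_je'_j)^{1/2}$. Hence $\mathrm E(G*f_W)(W_1)^2\le Mt_j^{1/2}e'_j$.

Put $y_j=t_j^{1/2}/m_j\le t_j^{11/4}/N$, which is at most $\kappa_j$ for large $N$. The variance of (3.1) is then at most $C(y_je'_j+y_j^2)\le Cy_j(e'_j+\kappa_j)$. If the median deviates from $e'_j$ by more than $x$, so do 13 of the 25 values. Therefore
$$P(|\hat e_j-e'_j|>x)\le C\{y_j(e'_j+\kappa_j)/x^2\}^{13}.$$
Let $\Delta_j=\{|\hat e_j-e'_j|-\eta(e'_j+\kappa_j)\}_+$. Integrating the tail bound gives
$$\mathrm E\Delta_j\le C\eta^{-25}y_j^{13}\kappa_j^{-12}\le C\eta^{-61}t_j^{-1/4}/N,\qquad\text{so}\qquad\sum_j\mathrm E\Delta_j=o(1/N). \tag{A.6}$$

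*Step 3: comparison with a competitor.* Let $n$ be admissible and $\lambda'\in[0,1]^{k+1}$.

If $\hat e_j>\kappa_j$, then $|\hat e_j-e'_j|\le\eta(e'_j+\hat e_j)+\Delta_j$. So each of $\hat e_j$ and $e_j$ is at most $1+o(1)$ times the other, plus $3\Delta_j$. The pair $(\hat n,\hat\lambda)$ minimizes the part of $\mathrm{MISE}^*$ that comes from these indices.

If $\hat e_j\le\kappa_j$, then $\hat\lambda_j=0$ and $e_j\le\min(e_j,3\kappa_j)+3\Delta_j$. Applying (A.4) to $1=(1-\lambda'_j)+\lambda'_j$ gives
$$e_j\le(1+\eta)(1-\lambda'_j)^2e_j+6\lambda_j'^2\kappa_j/\eta+3\Delta_j .$$
Adding the two sets of indices,
$$\mathcal L(\hat n,\hat\lambda)\le\{1+o(1)\}\mathcal L(n,\lambda')+6\eta^{-1}\sum_j\lambda_j'^2\kappa_j+C\sum_j\Delta_j. \tag{A.7}$$

*Step 4: a competitor close to the oracle.* Fix $\delta$ and modify $J$ in three ways.

- Dilate it by $q=1+\eta$.
- Delete the groups with precision outside $[\delta^8T^2,\delta^{-8}T^2]$.
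- Add two groups, each spending $\delta b$, at precisions $(T/\delta)^2$ and $(2\delta T)^2$.

Call the result $J'$. For $\delta T\le|t|\le T/\delta$, a deleted precision $p$ satisfies $p^{-1}e^{-t^2/p}\le\min(p/t^4,1/p)\le\delta^4/T^2$. Deletion therefore removes at most $2\delta^4b/T^2$, while the first added group contributes at least $\delta^3b/(3T^2)$. So $J'(t)\ge J(t/q)$ on this range. The second added group gives $(2\pi)^{-1}\int_{|t|\le2\delta T}1/J'\le8\delta^2\rho$.

Next we turn $J'$ into an admissible vector. Multiply all group sizes by $1-4\delta$, and move each group of precision $p$ to the smallest level with $r_j\ge\sigma^2p$. By the bounds on $T$, this level exists for large $N$, and $r_j=\{1+o(1)\}\sigma^2p$. Round the total size at each level up, and add $m_j$. The resulting vector $n$ costs at most $\{(1-4\delta)(1+2\delta)+o(1)\}N$, so it is admissible.

For $|t|\le T/\delta$, the precisions of $J'$ satisfy $t^2/p\le\delta^{-10}$. The convergence of characteristic functions in (B1) is uniform on bounded sets. Hence, for large $N$, we have $\hat J_n(t)\ge(1-5\delta)J'(t)$ at all good points with $|t|\le T/\delta$. At the other points $\hat J_n\ge1$.

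Set $\lambda'_j=1$ if $j=0$ or $t_{j-1}<\delta T$. Set $\lambda'_j=0$ if $t_j>T/\delta$. In the remaining bands set $\lambda'_j=\lambda(t_{j-1})$, so that $\lambda(t)\le\lambda'_j\le\lambda(t/q)$ on $B_j$. By Lemma A.1(ii),
$$\sum_j(1-\lambda'_j)^2e_j+\Psi_f(t_k)\le\frac{1}{2\pi(1-\delta)^2}\int(1-\lambda)^2|\varphi_f|^2 .$$
By the bounds on $\hat J_n$ and $J'$,
$$\mathrm E\sum_j\lambda_j'^2v_j(n)\le\frac1{1-5\delta}\Big\{\frac q{2\pi}\int\frac{\lambda^2}J+8\delta^2\rho\Big\}+o(1/N).$$
Finally $\eta^{-1}\sum\lambda_j'^2\kappa_j\le C\eta(T/\delta)^3/N=o(\rho)$.

Inserting these bounds into (A.5)–(A.7) gives $\mathrm E\|\hat f-f\|^2\le\{1+6\delta+o(1)\}\rho$. Since $\delta$ is arbitrary, the theorem follows. □

### A.3 Proofs of Theorems 2, 3 and 4

**Proof of Theorem 2.** Put $b=NI$, and take $R$, $T$, $z_j$ and $\epsilon_j$ from Lemma A.2. For small $c$, the hypothesis makes $T$ large and $\bar\epsilon=R/\delta$ small, so Lemma A.3 applies. By (A.1), every $g\in\mathcal G$ satisfies $g\preceq f$.

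Consider any procedure. Let $n_r$ be the expected number of subjects read exactly $r$ times, the expectation including the prior. Then $\sum rn_r=N$. So
$$\bar J(t)=\sum_rn_r\exp\{-t^2/(I_\gamma r)\}$$
is an ideal design of budget $NI_\gamma$. By Lemma A.4,
$$J_j\le\frac{1+\delta}{(1-\delta)^4}\Big\{\bar J(z_{j-1})+\frac{\beta(\delta T)^2N}{\delta^3T^2}+\frac{C'N}{T^4}\Big\}.$$

Given $\delta$, choose $\gamma$ small, then $L$ large, and then $c$ small. We can arrange that $I_\gamma\le(1+\delta)I$, and that the last two terms in braces add up to at most $\delta b/(3z_\ell^2)$. By Lemma A.1(i), they are then covered by one extra group that spends $\delta b$ at precision $z_\ell^2$.

Dividing the enlarged design by $1+2\delta$, we find an ideal design $J$ of budget $b$ with $J_j\le(1+8\delta)J(z_{j-1})$ for all $j$. Since $H(e,v/x)\ge H(e,v)/x$ for $x\ge1$, Lemmas A.2 and A.3 bound the maximal risk from below by
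$$\frac{(1-3\delta)(1-10\delta)}{1+8\delta}R-\frac{C'R}{\delta T}.$$
This is at least $(1-\varepsilon)R$ when $\delta$, and then $c$, are small enough. □

**Proof of Theorem 3.** Let $R_N=\sup_{\mathcal F}R(f;NI)$. Proposition 1 gives $R_N\to0$. For every $f\in\mathcal F$ and every $T$ it also gives
$$127NR_N\ge\min\{N\Psi_f(T),T^3/I\}.$$
Taking $f$ not band-limited shows that $NR_N\to\infty$.

Apply Theorem 2 to densities $f_N\in\mathcal F$ with $R(f_N;NI)/R_N\to1$. As $\mathcal F$ is hereditary, we get $\mathcal R_N(\mathcal F)\ge\{1-o(1)\}R_N$.

The class is bounded in $L^2$, because $\|f\|^2\le T/\pi+\Psi_f(T)$. Efficient summaries exist by Section 4.2. Theorem 1 then gives the matching upper bound whenever $a_N^4=o(NR_N)$, and such a sequence $a_N$ exists. If $\mathcal F$ contains a normal density, Proposition 1 gives $NR_N\ge c(\log N)^{3/2}$, which proves the last claim. □

**Proof of Theorem 4.** Fix $\delta=1/100$ and an admissible $L$. The $\tau_i$ are now constants. Integrating over the readings $y\in\mathbb R^{\tau_i}$, we have $\mathrm E|M_i(t)|^2\le2K_i(t)$ for all $g$ with $|g-f_0|\le\delta f_0$, where
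$$K_i(t)=\int\frac{|\int e^{\mathrm itx}\chi\Lambda_i\,dx|^2}{\int f_0\Lambda_i\,dx}\,dy$$
does not depend on $g$.

Put $q=\omega\Lambda_i^{1/2}$, so that $q^2=\chi\Lambda_i$. Under Condition A this function is absolutely continuous with $q'\in L^2$. By the Cauchy–Schwarz inequality and $\|q\|_\infty^2\le\|q\|\,\|q'\|$,
$$\frac1{2\pi}\int|t|\,|\varphi_{q^2}(t)|^2dt\le\|q^2\|\,\|(q^2)'\|\le2\|q\|^2\|q'\|^2 .$$
Here $\|q\|^2\le2L\int f_0\Lambda_i$ and $\int\|q'\|^2dy\le2\|\omega'\|^2+\tau_iI\|\omega\|^2/2$. It follows that
$$\int_0^\infty t\sum_iK_i(t)\,dt\le CN. \tag{A.8}$$

Let $T_s=(N/\log N)^{1/(2s+3)}$. Among the bands $(T_s,2T_s]$ with $s\in[s_1,s_2]$, at least $c\log N$ are disjoint. By (A.8), one of them, say $A=(T,2T]$ with $T=T_s$, satisfies $\int_A\sum_iK_i\le CN/(T\log N)$.

Apply Lemma A.3 with this single band and $\epsilon_1=\bar\epsilon=(2T)^{-2s}$. Then $\mathcal G\subset\mathcal F_s$ and $J_1\le CN/(T^2\log N)$. Hence
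$$\frac{|A|}{\pi J_1}\ge\frac{cT^3\log N}{N}=cT^{-2s}.$$
For large $N$ the lemma gives a maximal risk of at least $c'T^{-2s}$, with $c'>0$ independent of $s$ and of the design. □

### A.4 Proof of Proposition 2

The argument combines the optimality condition of Kiefer and Wolfowitz (1960) with analyticity, as in Smith (1971).

For $x>0$, the function $u\mapsto ue^{-ux^2}$ extends continuously to $[0,\infty]$, with value zero at both ends. By weak compactness and Fatou's lemma, $V$ has a minimizer $\mu$ among probability measures on $[0,\infty]$. It puts no mass at the ends, since moving such mass inside would increase $J_\mu$. Also $J_\mu\ge J_\mu(1)>0$ on $(0,1]$.

Define
$$\Gamma(u)=u\int_0^1\varphi_K(x)^2J_\mu(x)^{-2}e^{-ux^2}dx .$$
Differentiating $V$ in the direction of a point mass shows that $\Gamma\le V(\mu)$ on $(0,\infty)$. Since $\int\Gamma\,d\mu=V(\mu)$, the measure $\mu$ is carried by $\{\Gamma=V(\mu)\}$. The function $\Gamma$ is entire and $\Gamma(0)=0<V(\mu)$, so this set has finitely many points in each bounded interval.

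If the support of $\mu$ were finite, $J_\mu$ would be bounded. Then $\Gamma(u)\ge c\sqrt u$ for large $u$, contradicting $\Gamma\le V(\mu)$.

Finally, strict convexity of $1/J$ forces two minimizers to have the same $J_\mu$ on an interval. They coincide by uniqueness of the Laplace transform. □
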